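\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Analysis of Gossip Algorithms for LP-Type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinnenthal, Scheideler and Struijs showed that $n$ nodes in the gossip model can solve an LP-type problem of dimension $d$ in $O(d\log n)$ rounds. The work per node and round is $O(d^2+\log n)$ for $O(n\log n)$ constraints and $O(d\log n)$ for polynomially many. We give a short, self-contained proof of these bounds, and of the accelerated and hitting set variants, using slightly simplified forms of their algorithms. One potential function gives all the round bounds, and each work bound takes a paragraph or two. The proof needs no higher moments of the number of violators, no tail bound for correlated variables, and no restriction on $d$.
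\end{abstract}

\section{Introduction}

\subsection{LP-type problems}

An \emph{LP-type problem} \cite{SW92} consists of a finite set $H$ and a map $f$ from the subsets of $H$ to a totally ordered set. Say that $h\in H$ \emph{violates} $G\subseteq H$ if $f(G)<f(G\cup\{h\})$. Two axioms are imposed for all $F\subseteq G\subseteq H$:
\begin{itemize}
\item \textbf{Monotonicity:} $f(F)\le f(G)$.
\item \textbf{Locality:} if $f(F)=f(G)$, then every violator of $G$ also violates $F$.
\end{itemize}
A set $R$ is \emph{optimal} if $f(R)=f(H)$. A \emph{basis} is a set whose proper subsets all have smaller value. The \emph{dimension} $d$ is the largest size of a basis, and we assume $d\ge1$. A \emph{basis of $G$} is a minimal $B\subseteq G$ with $f(B)=f(G)$. It has at most $d$ elements, and by monotonicity no element of $G$ violates it. When $f$ is applied to a multiset, repetitions are ignored.

Clarkson's algorithm \cite{Cla95} repeatedly draws a small weighted sample and doubles the weights of its violators. It relies on two standard facts.

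\begin{lemma}\label{lem:hit}
If $B$ is optimal and $R$ is not, then some element of $B$ violates $R$.
\end{lemma}
\begin{proof}
Otherwise, add the elements of $B$ to $R$ one at a time. By locality the value never changes, so $f(R)=f(R\cup B)\ge f(B)=f(H)$, a contradiction.
\end{proof}

\begin{lemma}[cf.\ \cite{GW01}]\label{lem:sample}
Let $x_1,\dots,x_{r+1}$ be independent and identically distributed in $H\cup\{\bot\}$, where $\bot$ is a blank that $f$ ignores. Then $x_{r+1}$ violates $\{x_1,\dots,x_r\}$ with probability at most $d/(r+1)$.
\end{lemma}
\begin{proof}
Choose at most $d$ positions whose entries form a basis of $\{x_1,\dots,x_{r+1}\}$. Deleting any other position leaves the value unchanged. So at most $d$ entries violate the set of the remaining entries, and by symmetry every entry is equally likely to do so.
\end{proof}

We also use a classical identity (see \cite{CS72}), which follows from $\frac1{k+1}\binom{N-1}{k}=\frac1N\binom{N}{k+1}$. For $N\ge1$ and $0<p\le1$,
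\begin{equation}\label{eq:bin}
\E\left[\frac1{1+\Bin(N-1,p)}\right]=\frac{1-(1-p)^N}{Np}\le\frac1{Np}.
\end{equation}

\subsection{Network Model}

The model is that of \cite{HSS19}. There are $n$ anonymous nodes working in synchronous rounds. A node can \emph{push} a message to a random node or \emph{pull} a message from one. Every operation chooses its partner uniformly and independently among all $n$ nodes. A message has $O(\log n)$ bits and can hold one element of $H$. The \emph{work} of a node in a round is the number of operations it initiates. As in \cite{HSS19}, a small set such as a basis may be exchanged with a single partner, and we charge one unit of work per element.

Throughout, $c>0$ is an arbitrary constant, $n$ is sufficiently large, and \emph{w.h.p.} means with probability $1-O(n^{-c})$. We write $\log$ for the binary logarithm.

\subsection{Related Work}

The theorems below and the design of the algorithms are due to Hinnenthal, Scheideler and Struijs \cite{HSS19}, whose proof is the only earlier one we know. For low load, they bound the number of new copies by a Chernoff bound for $k$-wise negatively correlated variables. They then bound the total number of copies by a drift argument, and treat sampling, termination and small inputs separately. For high load, they estimate all moments of the number of violators of a random sample. Both parts regard the stored elements as independently and uniformly placed at all times. This is delicate, because the choice of elements to copy depends on where earlier copies went. We use only that each destination is uniform at the moment it is drawn.

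Comparing the weight of an optimal basis with the total weight is the idea of Clarkson \cite{Cla95}, Littlestone \cite{Lit87} and Welzl \cite{Wel88}. Brise and G\"artner \cite{BG11} showed that bounds in expectation suffice for the sequential algorithm, and we borrow their device of letting the loop run forever. The concavity step in Lemma~\ref{lem:progress} is adapted from \cite{HSS19}. Lemma~\ref{lem:race} is a two-sample argument of the kind used for $\varepsilon$-nets \cite{HW87}. Ben-Eliezer and Yogev \cite{BY20} showed that a union bound over all ranges still works when the sampled elements are chosen adaptively. The rumor spreading bound inside Lemma~\ref{lem:stop} is of a well-known type; see \cite{KSSV00}, and \cite{CFV25} for several calls per round. Clarkson's method has also been adapted to models with a coordinator \cite{AKZ19,VWW20}. None of these results is used as a black box.

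\subsection{Our Results}

We keep the assumptions of \cite{HSS19}. The elements of $H$ start at independent, uniformly random nodes. The nodes know $f$, $d$ and a common constant-factor estimate of $\log n$, but not $|H|$. Since $d\le|H|\le\poly(n)$ in all cases, they can all compute the same number $\ell$ with $\log(dn)\le\ell=O(\log n)$. An algorithm \emph{solves} $(H,f)$ if all nodes output an optimal basis and stop. We prove the two main results of \cite{HSS19} (Theorems 3 and 4 of the arXiv version) for every $d$.

\begin{theorem}\label{th:low}
If $|H|=O(n\log n)$, then w.h.p.\ the Low-Load Clarkson Algorithm of Section~\ref{sec:low} solves $(H,f)$ in $O(d\log n)$ rounds, with work $O(d^2+\log n)$ per node and round.
\end{theorem}

\begin{theorem}\label{th:high}
If $|H|\le\poly(n)$, then w.h.p.\ the High-Load Clarkson Algorithm of Section~\ref{sec:high} solves $(H,f)$ in $O(d\log n)$ rounds, with work $O(d\log n)$ per node and round. For every constant $\epsilon>0$, its accelerated form w.h.p.\ needs $O(d\log n/\log\log n)$ rounds and work $O(d\log^{1+\epsilon}n)$.
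\end{theorem}

The algorithms differ from those in \cite{HSS19} as follows. The low-load main loop is the same, with the same constants, but a sample is simply the outcome of $6d^2$ pulls. Sampling therefore cannot fail, and no start-up phase is needed when $|H|<n$. In the high-load algorithm, bases are pulled instead of pushed (see Remark~\ref{rem:push}). Finally, only one candidate at a time is checked for termination.

The same lemmas give the remaining result of \cite{HSS19} (Theorem 5 there).

\begin{theorem}\label{th:hitting}
Let $\mathcal S$ be a family of $s$ subsets of an $n$-element set $X$, with a minimum hitting set of size $d$. Suppose that the nodes know $\mathcal S$ and that $X$ is distributed at random. Then w.h.p.\ they find a hitting set of size $r=\lceil12d\ln(12ds)\rceil$ or less in $O(d\log n)$ rounds, with work $O(r+\log n)$ per node and round.
\end{theorem}

\section{Low-Load Clarkson Algorithm}\label{sec:low}

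Every node $v$ stores a multiset $H(v)$, whose size is its \emph{load}. The initially placed elements are \emph{originals} and all others are \emph{copies}. Stored elements are always counted with multiplicity.

All our algorithms are instances of Algorithm~\ref{alg:main}. Its parameters are an integer $C\ge1$, a probability $q\ge 2d/(2d+1)$, and a rule for drawing \emph{test sets}. Given the state at the start of an iteration, the $nC$ test sets must be independent and identically distributed. An iteration takes $O(1)$ rounds. In the analysis the loop runs forever. The stopping rule of Section~\ref{sec:stop} merely cuts this run off at all nodes at once.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Loop
  \State draw $C$ test sets
  \For{each test set $R$ and each $h\in H(v)$ that violates $R$}
    \State push a copy of $h$
  \EndFor
  \State add the received copies to $H(v)$
  \State keep all originals, and keep each copy in $H(v)$ independently with probability $q$
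\EndLoop
\end{algorithmic}
\caption{The main loop at node $v$.}\label{alg:main}
\end{algorithm}

The \emph{Low-Load Clarkson Algorithm} has $C=1$ and $q=2d/(2d+1)$. A test set consists of the answers to $6d^2$ pulls. A node $u$ answers each pull with an independent uniform element of $H(u)$, or with $\bot$ if $H(u)$ is empty. We begin with the loads, since they bound the number of pushes.

\begin{lemma}\label{lem:load}
Let $|H|=O(n\log n)$ and $T\le\poly(n)$. In the Low-Load Clarkson Algorithm, w.h.p.\ all loads are at most
$L=\lceil 6|H|/n+6\ln(n^{c+1}(T+1))\rceil=O(\log n)$,
both initially and after each of the first $T$ iterations.
\end{lemma}
\begin{proof}
Consider an iteration that starts in a fixed state with all loads at most $L$, and let $w_u\le L$ be the number of copies pushed by node $u$. The $w_u$ are independent. A pull returns any given stored element with probability at least $1/(nL)$. So for a random test set $R$, Lemma~\ref{lem:sample} gives
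\begin{equation}\label{eq:births}
\sum_u\E[w_u]=\sum_{x\text{ stored}}\Pr[x\text{ violates }R]\le nL\cdot\Pr[\text{one further pull violates }R]\le\frac{nL}{6d}.
\end{equation}

Fix a node $v$ and a time $0\le t\le T$. Let $Y_0$ be the number of originals at $v$, so that $\E[2^{Y_0}]=(1+1/n)^{|H|}\le e^{|H|/n}$. For $1\le j\le t$, let $Y_j$ count the copies that are pushed to $v$ in iteration $j$ and are still there after iteration $t$. If iteration $j$ starts with some load above $L$, put $Y_j=0$ instead.

Reveal all survival coins of a copy when it is created. A copy created in iteration $j$ goes to $v$ and survives iteration $t$ with probability $p_j=q^{t-j+1}/n$, independently of the others. We have $p_jw_u\le L/n\le\frac12$, and $e^x\le1+\frac32x$ on $[0,\frac12]$. Hence, if iteration $j$ starts with all loads at most $L$, then conditionally on everything revealed before it,
\[
\E[2^{Y_j}]=\prod_u\E\bigl[(1+p_j)^{w_u}\bigr]\le\prod_u\bigl(1+\tfrac32p_j\E[w_u]\bigr)\overset{\eqref{eq:births}}{\le}\exp\Bigl(\frac{q^{t-j+1}L}{4d}\Bigr).
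\]
In the other case the resulting bound is trivial. Since $\sum_{k\ge1}q^k=2d$, we obtain $\E[2^{Y_0+\dots+Y_t}]\le e^{|H|/n+L/2}$. By Markov's inequality and $\ln2>\frac23$,
\[
\Pr[Y_0+\dots+Y_t>L]\le e^{|H|/n-L/6}\le\frac1{n^{c+1}(T+1)}.
\]
If $t$ is the first time at which a load exceeds $L$, and this happens at $v$, then that load equals $Y_0+\dots+Y_t$. A union bound over $v$ and $t$ finishes the proof.
\end{proof}

The next lemma bounds the number of iterations for every instance of Algorithm~\ref{alg:main}, whatever the common distribution of the test sets may be.

\begin{lemma}\label{lem:progress}
Let $T,M\ge1$. The probability that no test set in the first $T$ iterations is optimal, and that at most $M$ elements are stored in total after iteration $T$, is at most $M^{d/2}(C+1)^{-T/40}$.
\end{lemma}
\begin{proof}
Fix an optimal basis $B$. For $h\in B$, let $\mu_h(v)$ be the multiplicity of $h$ in $H(v)$, and let $\mu_h=\sum_v\mu_h(v)\ge1$. Define
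\[
\Phi=\prod_{h\in B}\mu_h^{-1/2}
\]
as long as no optimal test set has been drawn, and $\Phi=0$ afterwards. Initially $\Phi=1$, and the event in the lemma implies $\Phi\ge M^{-d/2}$ after iteration $T$. By Markov's inequality, it suffices to show that from any state, the value $\Phi'$ after one more iteration satisfies $\E[\Phi']\le(C+1)^{-1/40}\Phi$.

We may assume $\Phi>0$ and condition on no test set of this iteration being optimal, since otherwise $\Phi'=0$. The test sets remain independent and identically distributed.

\emph{Copying.} Using Lemma~\ref{lem:hit}, fix for each non-optimal $R$ a violator $h(R)\in B$. If node $v$ draws $R$, give this test the \emph{score}
\[
Z=\mu_{h(R)}(v)/\mu_{h(R)}\in[0,1].
\]
For fixed $R$ these fractions sum to $1$ over all $v$. All nodes draw from the same distribution, so the $nC$ independent scores $Z_i$ satisfy $\sum_i\E[Z_i]=C$.

Let $X_h\in[0,C]$ be the total score of the tests with $h(R)=h$. By the convexity of $x\mapsto(C+1)^{x/C}$, the multiplicity $\nu_h$ of $h$ after the pushes satisfies
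\[
\nu_h\ge\mu_h(1+X_h)\ge\mu_h(C+1)^{X_h/C}.
\]
Put $y=\ln(C+1)/(2C)<0.4$. Since $e^{-x}\le1-0.8x$ on $[0,0.4]$,
\begin{equation}\label{eq:gain}
\E\Bigl[\prod_{h\in B}\nu_h^{-1/2}\Bigr]\le\Phi\prod_i\E[e^{-yZ_i}]\le\Phi\,e^{-0.8yC}=\Phi\,(C+1)^{-2/5}.
\end{equation}

\emph{Deleting.} Originals are kept, so given the $\nu_h$, the new multiplicities are independent variables $\mu'_h=1+\Bin(\nu_h-1,q)$. By \eqref{eq:bin} and Jensen's inequality, $\E[(\mu'_h)^{-1/2}]\le(q\nu_h)^{-1/2}$. Deleting therefore multiplies the expectation by at most
\[
q^{-d/2}\le e^{1/4}\le2^{3/8}\le(C+1)^{3/8}.
\]
As $\frac38-\frac25=-\frac1{40}$, the claim follows.
\end{proof}

In particular, for $M=n^b$ with $b$ constant, the probability in Lemma~\ref{lem:progress} is at most $n^{-c}$ when $T$ equals
\[
T_b=\left\lceil\frac{(20bd+40c)\log n}{\log(C+1)}\right\rceil.
\]

\subsection{Termination}\label{sec:stop}

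Order the bases by their values, breaking ties lexicographically. Let $\tau=\lceil(c+3)\ell/\log(C+1)\rceil$. To \emph{spread a maximum}, every node does the following in each of $\tau$ iterations: it pulls the current items of $C+1$ nodes and keeps the largest of these and its own.

Alongside the main loop, the nodes run consecutive \emph{epochs} of $2\tau$ iterations. At the start of an epoch, each node nominates the largest among the bases of the test sets it has drawn so far, or $\emptyset$ in the first epoch. The nodes spread the maximum nominee. Each node then sets a bit to $1$ if one of its originals violates the nominee it now holds, and to $0$ otherwise. The nodes spread the maximum bit. A node that ends with bit $0$ outputs its nominee and stops. All this costs work $O(Cd)$ per iteration.

\begin{lemma}\label{lem:stop}
Let $T=O(d\log n)$. W.h.p.\ the following holds. If an optimal test set is drawn in the first $T$ iterations, then all nodes stop simultaneously by iteration $T+4\tau$ and output an optimal basis.
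\end{lemma}
\begin{proof}
Suppose that $I\ge1$ nodes hold the maximum being spread and $U=n-I\ge1$ nodes do not. Let $I'$ and $U'$ be these numbers one step later. Each of the $U$ nodes misses the maximum independently with probability $z=(U/n)^{C+1}$. Given that a particular one misses it, $I'=I+\Bin(U-1,1-z)$. By \eqref{eq:bin} and Bernoulli's inequality,
\[
\E\Bigl[\frac{U'}{I'}\Bigr]\le\frac{Uz}{U(1-z)}=\frac1{(1+I/U)^{C+1}-1}\le\frac1{C+1}\cdot\frac UI.
\]
The ratio $U/I$ starts below $n$ and is at least $1/n$ unless it is $0$. So a spreading fails with probability at most $n^2(C+1)^{-\tau}\le1/(dn^{c+1})$, and w.h.p.\ all spreadings up to iteration $T+4\tau$ succeed.

In that case, all nodes check the same nominee in each epoch. All of them stop if it has no violator in $H$, and none of them stops otherwise. By Lemma~\ref{lem:hit} and monotonicity, a set has no violator exactly when it is optimal. Any epoch that begins after an optimal test set was drawn has an optimal maximum nominee, and one such epoch ends by iteration $T+4\tau$.
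\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
By Lemma~\ref{lem:load}, w.h.p.\ all loads are at most $L=O(\log n)$ for $T_2+4\tau=O(d\log n)$ iterations. During this time the work is at most $6d^2+L+O(d)$, and at most $nL\le n^2$ elements are stored. By Lemma~\ref{lem:progress}, w.h.p.\ an optimal test set is drawn within $T_2$ iterations. Now apply Lemma~\ref{lem:stop}.
\end{proof}

\section{High-Load Clarkson Algorithm}\label{sec:high}

The \emph{High-Load Clarkson Algorithm} is Algorithm~\ref{alg:main} with $q=1$, so nothing is deleted. At the start of an iteration, each node $v$ computes a basis of $H(v)$. A test set is drawn by pulling the basis of a random node. Lemmas~\ref{lem:progress} and~\ref{lem:stop} apply as they stand, and only the number of pushes remains to be bounded.

\begin{lemma}\label{lem:race}
Let $K=\lceil d\log(|H|+1)+(c+2)\log n\rceil$. W.h.p., at all times and for all nodes $u$ and $v$, fewer than $K$ elements of $H(u)$ violate any given basis of $H(v)$.
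\end{lemma}
\begin{proof}
Fix nodes $u\ne v$ and a set $B\subseteq H$ with $|B|\le d$. List all placements of originals and copies in chronological order. Each destination is uniform and is drawn after the element to be placed has been determined. So whenever a violator of $B$ lands in $\{u,v\}$, it lands at $u$ with conditional probability $1/2$, whatever happened before. The probability that there are $K$ such placements and the first $K$ all go to $u$ is therefore at most $2^{-K}$. There are at most $n^2(|H|+1)^d$ triples $(u,v,B)$, so w.h.p.\ this event occurs for none of them.

If $B$ is a basis of $H(v)$ at some time, then $H(v)$ contains no violator of $B$. As nothing is deleted, $v$ has never received one. Hence every node has received fewer than $K$.
\end{proof}

Let $|H|\le n^a$ for a constant $a$, and let $C\le n$. Then $K=O(d\log n)$, and w.h.p.\ the work is $O(CK+Cd)=O(Cd\log n)$. Put $T=T_{2a+3}$. Since $d\le n^a$, w.h.p.\ at most $|H|+nCKT\le n^{2a+3}$ elements are stored after $T$ iterations. By Lemmas~\ref{lem:progress} and~\ref{lem:stop}, w.h.p.\ the algorithm solves $(H,f)$ in
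\begin{equation}\label{eq:trade}
O\Bigl(\frac{d\log n}{\log(C+1)}\Bigr)\text{ rounds with work }O(Cd\log n).
\end{equation}
Taking $C=1$ proves the first part of Theorem~\ref{th:high}.

\subsection{Accelerated High-Load Clarkson Algorithm}

Take $C=\lceil\ell^\epsilon\rceil$ in \eqref{eq:trade}. Then $C=O(\log^\epsilon n)$ and $\log(C+1)\ge\epsilon\log\log n$, which proves the second part of Theorem~\ref{th:high}.

\begin{remark}\label{rem:push}
Suppose that each node pushes its basis $C$ times, as in \cite{HSS19}. Lemma~\ref{lem:race} is unaffected, and Lemma~\ref{lem:progress} also remains true. Indeed, if no basis is optimal, the $nC$ scores are independent with mean $1/n$ each, because each receiver is uniform. Their sum $S$ satisfies $\prod_h(1+X_h)\ge1+S$. Using $x^{Z}\le1-(1-x)Z$ for $x,Z\in[0,1]$, we get
\[
\E\Bigl[\frac1{1+S}\Bigr]=\int_0^1\E[x^S]\,dx\le\int_0^1e^{-(1-x)C}\,dx=\frac{1-e^{-C}}C\le(C+1)^{-1/2}.
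\]
Thus $\E[\Phi']\le(C+1)^{-1/4}\Phi$. This recovers both estimates made in \cite{HSS19} for that version: the number of rounds, and $O(d\log n)$ pushes per received basis. However, a node may receive many more than $C$ bases in one iteration. Pulling rules this out, which is why we use it for the work bound.
\end{remark}

\section{Algorithm for the Hitting Set Problem}

Run the Low-Load Clarkson Algorithm on $H=X$, with $r=\lceil12d\ln(12ds)\rceil$ pulls per test set $R$. If $R$ is a hitting set, call the test optimal and give it no violators. Otherwise the node picks a random $S\in\mathcal S$ disjoint from $R$, and the violators of the test are the elements of $S$. The proofs of Lemmas~\ref{lem:load} and~\ref{lem:progress} use only two properties of violators, and both still hold.
\begin{enumerate}
\item \emph{A fixed set $B$ of size at most $d$ contains a violator of every non-optimal test.} Take a minimum hitting set.
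\item \emph{One further pull returns a violator with probability at most $1/(6d)$.} Call $S\in\mathcal S$ heavy if a pull returns an element of $S$ with probability more than $1/(12d)$. The probability that $R$ misses some heavy set is at most $se^{-r/(12d)}\le1/(12d)$. If it misses none, the further pull is a violator with probability at most $1/(12d)$.
\end{enumerate}
So w.h.p.\ the loads stay $O(\log n)$ and a hitting set is drawn within $O(d\log n)$ iterations. For termination, the nodes nominate test sets instead of bases, in an order that ranks hitting sets above all other sets. A node sets its bit to $1$ if its nominee is not a hitting set. This costs work $O(r)$, and the proof of Lemma~\ref{lem:stop} applies. Theorem~\ref{th:hitting} follows.

\section{Conclusion}

The round bounds for Clarkson's algorithm in the gossip model do not depend on the samples being uniform. It is enough that the nodes sample independently from a common distribution and that the number of copies stays polynomial. The sampling rule matters only for keeping the number of copies, and hence the work, small. We do not know whether a single rule achieves work $O(d+\log n)$ for all inputs of polynomial size.

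\end{document}
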